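# Optimal Risk Bounds for Fractional Posteriors via Mutual Information, without Kullback–Leibler Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Khribch and Alquier derived convergence rates for fractional posteriors from a mutual information bound. Their rate theorem requires the Kullback–Leibler divergence to be at most $c$ times the Rényi divergence over the whole model. We remove this requirement. For any model with independent observations, we bound the right-hand side of their inequality using only the prior distribution of the Rényi divergence. If the prior has dimension $d\ge1$ for this divergence, the Rényi risk at temperature $\alpha$ is of order $1/n$, with no factor $\log n$, even if the Kullback–Leibler divergence is infinite almost everywhere.

We also prove matching lower bounds. Uniformly in all parameters, and including $c=\infty$, the worst-case risk is

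$$\frac{d}{n(1-\alpha)}\bigl(\Lambda+O(\log 2\Lambda)\bigr),\qquad \Lambda=\log\frac{e\min\{\alpha c,d\}}{1-\alpha}.$$

We find the worst case under the original assumptions as well, and the exact nonparametric exponent when the comparison of divergences is dropped. The results apply to regression with arbitrary log-concave noise and arbitrary design.

## 1 Introduction and Motivation

### 1.1 Mutual Information Bounds and Fractional Posteriors

A fractional posterior is obtained by raising the likelihood to a power $\alpha<1$. It converges under a prior mass condition, without tests or entropy bounds (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019; L'Huillier et al., 2023). Similar results hold for its variational approximations (Alquier and Ridgway, 2020). In parametric models, the prior mass argument loses a factor $\log n$.

Khribch and Alquier (2024), cited below as KA, remove this factor using a mutual information (MI) bound and the localized priors of Catoni (2007). Their rate theorem assumes that the Kullback–Leibler (KL) and Rényi divergences are comparable on the model. Conditions for such comparisons are given by Wong and Shen (1995), Grünwald and Mehta (2020) and Kaji (2026).

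The comparison fails in simple models. In regression with uniform noise, for example, the KL divergence is infinite at almost every parameter. The fractional posterior bounds above then say nothing.

### 1.2 Posterior Contraction without Kullback–Leibler Neighborhoods

For the ordinary posterior, Le Cam (1973, 1982) avoids KL neighborhoods by working with a Hellinger ball so small that $n$ observations cannot distinguish its points. Birgé (2015) gives a non-asymptotic treatment under metric dimension and prior growth assumptions. His contraction theorem needs the truth to lie within Hellinger distance $O(n^{-1/2})$ of the model. His risk bound for Bayes estimators needs the average KL divergence over a ball to be finite. Kleijn and Zhao (2017) trade the KL condition for other conditions on the model.

Another approach replaces the likelihood by robust test statistics (Baraud and Birgé, 2020; Baraud, 2024; Khribch and Alquier, 2026). Baraud's construction needs only a doubling condition on the prior. These works concern different estimators, whereas we keep the fractional posterior.

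### 1.3 Our Contributions

Theorem 1 contains the MI bound of KA and bounds its right-hand side without any KL condition. Theorem 2 deduces the parametric rate from a single assumption on the prior. It also gives an oracle inequality whose bias term is the KL divergence at one point of the model. Under the assumptions of KA, it replaces a factor $2\lambda-1$ in their parametric rate by $\log(2\lambda)$, where $\lambda=\alpha c/(1-\alpha)$. Theorem 3 gives deviations in $\log(1/\delta)$ without their variance assumption.

Theorems 4 and 5 show that the bounds in expectation cannot be substantially improved. Theorem 4 identifies the worst-case risk up to universal factors, with the exact leading constant when $\Lambda$ is large. Theorem 5 shows, among other things, that our assumption is the weakest possible one on the prior law of the Rényi divergence.

Lemma 1 is a Rényi version of Le Cam's small-ball argument, which we apply at all scales and integrate. Localizing with the Rényi divergence already appears in KA's treatment of logistic regression, where it is paired with a KL competitor. The lower bounds use many alternatives whose likelihoods average out, an idea from the inconsistency example of Barron et al. (1999).

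Section 2 gives the general inequality, and Section 3 gives the rates and their optimality. Applications are in Section 4, proofs in Section 5, and closing comments in Section 6.

## 2 Notations and Preliminaries

The sample $\mathcal S=(X_1,\dots,X_n)$ has law $P^\circ=\bigotimes_iP_i^\circ$, with densities $p_i^\circ$. The model has jointly measurable densities $p_{i,\theta}$, $\theta\in\Theta$, and $\pi$ is a prior. We fix $\alpha\in(0,1)$ and write

$$b=n(1-\alpha),\qquad r_n(\theta)=\sum_{i=1}^n\log\frac{p_i^\circ(X_i)}{p_{i,\theta}(X_i)},\qquad \overline{KL}(\theta)=\frac1n\sum_{i=1}^nKL(P_i^\circ\|P_{i,\theta}).$$

The Rényi divergence is $\mathcal D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$.

We measure the risk from a reference law $Q=\bigotimes_iQ_i$, with densities $q_i$:

$$D_Q(\theta)=\frac1n\sum_{i=1}^n\mathcal D_\alpha(P_{i,\theta}\|Q_i),\qquad K_Q=\frac1nKL(P^\circ\|Q).$$

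We always assume $K_Q<\infty$ and $\pi(D_Q<\infty)>0$. Two choices matter. For $Q=P^\circ$, we have $K_Q=0$, and we write $\overline{\mathcal D}_\alpha$ for $D_Q$. For a point $Q=\bigotimes_iP_{i,\theta_0}$ of the model, we have $K_Q=\overline{KL}(\theta_0)$.

Put

$$U_\theta=\prod_{i=1}^n\Bigl(\frac{p_{i,\theta}(X_i)}{q_i(X_i)}\Bigr)^\alpha,\qquad Z=\int U_\theta\,\pi(d\theta).$$

By independence,

$$\mathbb E_QU_\theta=e^{-bD_Q(\theta)},\qquad \mathbb E_QU_\theta^{1/\alpha}\le1. \tag{2.1}$$

The fractional posterior is $\pi_{n,\alpha}(d\theta)=U_\theta\,\pi(d\theta)/Z$. It does not depend on $Q$. The hypotheses of our upper bounds imply $Z>0$ almost surely.

A generalized posterior $\hat\rho$ is any probability kernel from the sample to $\Theta$. The symbol $\mathbb E$ denotes expectation over $\mathcal S\sim P^\circ$ and $\theta\sim\hat\rho$. We write $\mathcal I$ for the mutual information of $\theta$ and $\mathcal S$, and set

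$$\Delta=\mathbb E\,KL(\hat\rho\|\pi_{n,\alpha}).$$

Thus $\Delta=0$ for the fractional posterior. A variational approximation minimizes $KL(\rho\|\pi_{n,\alpha})$ over a family $\mathcal F$. When we speak of one, we assume that a measurable minimizer exists.

For $s>0$, define

$$f(s)=-\log\int e^{-sD_Q}d\pi,\qquad \pi_s=e^{f(s)-sD_Q}\pi,\qquad m(s)=f'(s)=\int D_Q\,d\pi_s .$$

The function $m$ is nonnegative and nonincreasing. We define $f_K$, $\pi^K_s$ and $m_K$ in the same way from $\overline{KL}$, with $f_K=\infty$ if $\overline{KL}=\infty$ almost everywhere.

**Theorem 1.** *For every generalized posterior with $\mathcal I<\infty$,*

$$\max\Bigl\{\mathbb ED_Q(\theta),\frac{\mathcal I}{n}\Bigr\}\le\mathcal B:=K_Q+\frac{\alpha\,\mathbb Er_n(\theta)+\mathcal I}{n(1-\alpha)}. \tag{2.2}$$

*Let $0<\beta<b$ and $\Phi_\beta=\mathbb E[-\log Z]-f(\beta)$. If $\Phi_\beta$ and $\Delta$ are finite, then so is $\mathcal I$, and*

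$$\mathcal B\le\frac{\Delta+nK_Q+\Phi_\beta}{b-\beta}. \tag{2.3}$$

*For $Q=P^\circ$, in every model and for every prior,*

$$\Phi_\beta\le\min\Bigl\{f_K(\alpha n)-f(\beta),\ \ 1+\int_\beta^\infty m(s)\min\{1,4n\,m(s)\}\,ds\Bigr\}. \tag{2.4}$$

At $Q=P^\circ$, the risk bound in (2.2) is Theorem 1 of KA. The first entry of the minimum in (2.4) is the classical KL bound. The second is the one that removes their comparison assumption, since it depends only on the law of $\overline{\mathcal D}_\alpha(\theta)$ under $\pi$.

For example, take i.i.d. observations, a fixed prior and $\beta=b/2$. The risk of $\pi_{n,\alpha}$ then tends to zero whenever $\int_1^\infty m^2<\infty$.

## 3 Main Results

The first two assumptions are those of KA. Let $K^\star=\inf_\Theta\overline{KL}$, $\kappa\in(0,1]$ and $d>0$.

**Assumption 1.** $\overline{KL}\le c\,\overline{\mathcal D}_\alpha$ on $\Theta$.

We put $\lambda=\alpha c/(1-\alpha)$ and take $\lambda\ge1$. This is automatic if $0<\overline{KL}(\theta)<\infty$ for some $\theta$, because $(1-\alpha)\overline{\mathcal D}_\alpha\le\alpha\overline{KL}$.

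**Assumption 2.** $m_K(s)\le K^\star+d\,s^{-\kappa}$ for all $s>0$.

We replace both by the following Rényi form of Catoni's dimension condition.

**Assumption R.** $m(s)\le d\,s^{-\kappa}$ for all $s>0$.

When $\kappa=1$, $K^\star=0$ and $Q=P^\circ$, Assumptions 1 and 2 imply Assumption R with dimension $2d\log(2\lambda)$. Indeed, by concavity,

$$\tfrac s2\,m(s)\le f(s)-f(\tfrac s2)\le f_K\bigl(\tfrac{\alpha s}{1-\alpha}\bigr)-f_K\bigl(\tfrac{s}{2c}\bigr)\le d\log(2\lambda).$$

Section 4.1 shows that the converse fails.

**Theorem 2.** *Let $\hat\rho$ be any generalized posterior.*

*(i) Under Assumption R with $\kappa=1$ and $d\ge1$, for $0<\beta<b$,*

$$\mathbb ED_Q(\theta)\le\frac{(2d+1)nK_Q+d\log(16nd/\beta)+1+\Delta}{b-\beta}. \tag{3.1}$$

*In particular, at $\beta=b/2$,*

$$\mathbb ED_Q(\theta)\le\frac{2(2d+1)}{1-\alpha}K_Q+\frac{2}{n(1-\alpha)}\Bigl[d\log\frac{32d}{1-\alpha}+1+\Delta\Bigr]. \tag{3.2}$$

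*(ii) Under Assumption R with $1/2<\kappa<1$ and $Q=P^\circ$,*

$$\mathbb E\overline{\mathcal D}_\alpha(\theta)\le\frac{2}{n(1-\alpha)}\Bigl[\frac{\kappa\,d\,(4nd)^{1/\kappa-1}}{(1-\kappa)(2\kappa-1)}+1+\Delta\Bigr]. \tag{3.3}$$

*(iii) Under Assumptions 1 and 2, for $0<\beta<b/c$,*

$$\mathbb E\overline{KL}(\theta)\le\frac{c}{b-\beta c}\Bigl[(\alpha n-\beta)K^\star+d\int_\beta^{\alpha n}s^{-\kappa}ds+\Delta\Bigr]. \tag{3.4}$$

*The right-hand sides of (3.1)–(3.3) also bound $\mathcal I/n$.*

In the well-specified case of (i), the mutual information of the fractional posterior is therefore bounded in $n$. When $Q$ is a point of the model, Assumption R does not involve the truth, and (3.2) is an oracle inequality. It also controls the averaged squared Hellinger distance to the truth, which is at most $2K_Q+2D_Q(\theta)/\alpha$.

**Remark 1.** Each bound uses its dimension assumption only for $s\ge\beta$, so KA's convention $s\ge1$ is covered when $\beta\ge1$. Replacing $s^{-\kappa}$ by $\beta^{-\kappa}$ in (3.4) gives exactly their Theorem 2 for $\pi_{n,\alpha}$. For $\kappa=1$, $K^\star=0$ and $\beta=b/(2c)$, their bound and ours are respectively

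$$\frac{2cd}{n(1-\alpha)}(2\lambda-1)\qquad\text{and}\qquad\frac{2cd}{n(1-\alpha)}\log(2\lambda).$$

Part (iii) amounts to a better choice of competitor in their argument. Its interest is that the result is optimal, by Theorem 4.

For a variational approximation, $\Delta$ in (3.4) can be replaced by $\inf_{\rho\in\mathcal F}KL(\rho\|\pi^K_{\alpha n})$. KA's Assumption 4 bounds this by $nd(\alpha n)^{-\kappa}$ when $\alpha n\ge1$.

**Theorem 3.** *Let $Q=P^\circ$, $\kappa=1$ and $0<\delta<1/2$. Under Assumption R with $d\ge1$, with probability at least $1-2\delta$,*

$$\int\overline{\mathcal D}_\alpha\,d\pi_{n,\alpha}\le\frac2b\Bigl[d\log\frac{8d}{(1-\alpha)\delta}+\log\frac e\delta\Bigr].$$

*Under Assumptions 1 and 2 with $K^\star=0$, with probability at least $1-2\delta$,*

$$\int\overline{KL}\,d\pi_{n,\alpha}\le\frac{2c}b\Bigl[d\log\frac{2e\lambda}{\delta}+\log\frac e\delta\Bigr].$$

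Theorem 3 of KA needs a second moment assumption and has a term in $\delta^{-1/2}$. They obtain $\log(1/\delta)$, without our factor $d$, under an additional comparison with the Rényi divergence of order 2.

### 3.1 Optimality in the Independent and Identically Distributed Case

Here $\hat\rho=\pi_{n,\alpha}$. At each $n$, a worst-case risk is a supremum over all i.i.d. models, priors and truths satisfying the stated conditions. The model is well-specified and $Q=P^\circ$ unless we say otherwise. An undefined posterior counts as infinite risk.

Let $\mathcal R(c,d)$ be the worst-case value of $\mathbb E\overline{\mathcal D}_\alpha$ under Assumptions 1 and R with $\kappa=1$. The value $c=\infty$ means that Assumption 1 is dropped. Let $\mathcal R_K(c,d)$ be the worst-case value of $\mathbb E\overline{KL}$ under Assumptions 1 and 2 with $\kappa=1$.

**Theorem 4.** *For all $n\ge1$, $\alpha\in(0,1)$ and $d\ge1$, the inequalities*

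$$\max\{1,\ \Lambda-3\log(2\Lambda)-5\}\le W\le\Lambda+\log(2\Lambda)+8$$

*hold in each of the following cases:*

$$\text{(i)}\quad W=\frac{n(1-\alpha)}{d}\,\mathcal R(c,d),\qquad\Lambda=\log\frac{e\min\{\alpha c,d\}}{1-\alpha},\qquad \frac1\alpha<c\le\infty;$$

$$\text{(ii)}\quad W=\frac{n(1-\alpha)}{cd}\,\mathcal R_K(c,d),\qquad\Lambda=\log\frac{e\alpha c}{1-\alpha},\qquad \frac1\alpha<c<\infty.$$

Thus $W/\Lambda$ lies between two positive universal constants and tends to 1 as $\Lambda\to\infty$. In particular, the factor $\log d$ in (3.2) is necessary, and so is its growth as $\alpha\to1$.

**Theorem 5.** *Fix $\alpha\in(0,1)$.*

*(i) Prescribe the law of $\overline{\mathcal D}_\alpha(\theta)$ under the prior, as a probability on $[0,\infty)$. The worst-case Rényi risk is $O(1/n)$ if and only if this law satisfies Assumption R with $\kappa=1$ and some $d$.*

*(ii) Fix $\kappa<1$ and $d>0$. Under Assumption R, the worst-case Rényi risk is of exact order $n^{-(2-1/\kappa)}$ if $\kappa>1/2$. It does not tend to zero if $\kappa\le1/2$.*

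*(iii) Let $Q$ be a point of the model satisfying Assumption R with $\kappa=1$ and $d\ge1$. Allow all truths with $K_Q\le K$. The worst-case value of $\mathbb ED_Q$ is at least $d(K-4/n)/[3(1-\alpha)]$.*

*(iv) Allow misspecification with a fixed $K^\star>0$, and let $1/\alpha<c<\infty$. Under Assumptions 1 and 2 with $\kappa=d=1$, the worst-case KL risk tends to $\lambda K^\star$.*

Parts (iii) and (iv) show that the factor $d$ in the bias term of (3.2), and the limiting oracle constant $\lambda$ of (3.4), are both necessary.

## 4 Applications

### 4.1 Regression with Log-Concave Noise

Consider the model $X_i=z_i^\top\theta+\varepsilon_i$ with $\theta\in\mathbb R^p$. The design is fixed and arbitrary. Each $\varepsilon_i$ has a known log-concave density, which may be nonsmooth or have bounded support. The prior has a log-concave density, also written $\pi$.

**Corollary 1.** *Let $\pi(\theta_0)>0$ and $\overline{KL}(\theta_0)<\infty$. Assumption R holds at $Q=\bigotimes_iP_{i,\theta_0}$ with*

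$$\kappa=1,\qquad d=p+\log\frac{\sup\pi}{\pi(\theta_0)}.$$

*The bound (3.2) holds with $K_Q=\overline{KL}(\theta_0)$ and with $\Delta$ replaced by:*

- *$0$, for the fractional posterior;*
- *$p\log p+3p$, for its variational approximation by uniform distributions on ellipsoids;*
- *$p\log(1/\alpha)$, for the ordinary posterior.*

For the prior $\mathcal N(0,\sigma^2I)$, we get $d=p+\|\theta_0\|^2/(2\sigma^2)$. In the well-specified case and at fixed $\alpha$, all three procedures have risk $O(d\log(ed)/n)$, uniformly over designs and noise laws. With uniform noise and a nonzero design, $f_K=\infty$, and KA's localized prior is not defined.

### 4.2 Exponential Family

Take a well-specified exponential family with a uniform prior on a convex body of natural parameters in $\mathbb R^p$. Suppose that the log-partition function has condition number $\chi$ there. KA (Section 4.2) verify Assumption 1 with $c=\chi/\alpha$.

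Since $\overline{KL}$ is convex, inequality (5.7) below gives Assumption 2 with $\kappa=1$ and $d=p$. Hence, for $\pi_{n,\alpha}$,

$$\mathbb E\overline{KL}(\theta)\le\frac{2\chi p}{n\alpha(1-\alpha)}\log\frac{2\chi}{1-\alpha}.$$

The bound in KA (Section 6.2), stated for product families, is of order $\chi^{7/2}p/[n\alpha(1-\alpha)^2]$.

## 5 PAC-Bayes, Mutual Information and Proofs

We use the Donsker–Varadhan inequality

$$\int h\,d\rho\le KL(\rho\|\rho')+\log\int e^h\,d\rho'. \tag{DV}$$

If both terms on the right are finite, then $h_+$ is $\rho$-integrable.

### 5.1 A Lower Bound on the Normalizing Constant

**Lemma 1.** *For every $s>0$, we have $Q\bigl(-\log Z>1+f(s)\bigr)\le4n\,m(s)$.*

*Proof.* Let $h(u)=1-u+u\log u$. This function is convex, nonnegative, and decreasing on $[0,1]$. From $e^x\ge1+x$ we get $u^{1/\alpha}\ge u+\frac{1-\alpha}{\alpha}u\log u$, that is,

$$(1-\alpha)h(u)\le1-\alpha-u+\alpha u^{1/\alpha}.$$

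By (2.1),

$$(1-\alpha)\,\mathbb E_Qh(U_\theta)\le1-e^{-bD_Q(\theta)}\le bD_Q(\theta).$$

Let $Y=\int U_\theta\,\pi_s(d\theta)$. Jensen's inequality gives $\mathbb E_Qh(Y)\le n\,m(s)$. Since $h(1/e)=1-2/e>1/4$, Markov's inequality gives $Q(Y<1/e)\le4n\,m(s)$. Finally,

$$Z\ge\int U_\theta e^{-sD_Q(\theta)}\pi(d\theta)=e^{-f(s)}Y. \qquad\square$$

### 5.2 Mutual Information and Proof of Theorem 1

*Proof of (2.2).* Let $\bar\rho$ be the marginal law of $\theta$. The joint law of $(\theta,\mathcal S)$ has KL divergence $\mathcal I+nK_Q$ from $\bar\rho\otimes Q$. Also,

$$\alpha^{-1}\log U_\theta=\log\frac{dP^\circ}{dQ}(\mathcal S)-r_n(\theta).$$

Apply (DV) to this function, with reference measure $\bar\rho\otimes Q$, and use (2.1). We find that $\mathbb Er_n$ is well defined and at least $-\mathcal I$. Hence $\mathcal B\ge\mathcal I/n$.

If $\mathbb Er_n=\infty$, there is nothing more to prove. Otherwise, apply (DV) to $\log U_\theta+bD_Q(\theta)$, defined as $-\infty$ where $U_\theta=0$. This gives

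$$\alpha nK_Q-\alpha\mathbb Er_n+b\,\mathbb ED_Q\le\mathcal I+nK_Q,$$

which is $\mathbb ED_Q\le\mathcal B$.

*Proof of (2.3).* We first check integrability. By (DV), $\mathbb E\log(1+Z)\le nK_Q+\log2$. So $\Phi_\beta$ is well defined, and $\log Z$ is integrable when $\Phi_\beta<\infty$.

With $\epsilon=\min\{1,1/\alpha-1\}$, we have $ue^{\epsilon|\log u|}\le1+u^{1/\alpha}$ for $u>0$. Thus (DV) gives

$$\epsilon\int|\log U_\theta|\,d\hat\rho\le KL(\hat\rho\|\pi_{n,\alpha})+\log\int(1+U_\theta^{1/\alpha})\,d\pi-\log Z.$$

The middle term has expectation at most $nK_Q+\log2$, again by (DV). Therefore $\log U_\theta$ is integrable.

We may now write

$$\mathcal I+KL(\bar\rho\|\pi)=\mathbb E\,KL(\hat\rho\|\pi)=\Delta+\alpha nK_Q-\alpha\mathbb Er_n-\mathbb E\log Z,$$

and all terms are finite. By (DV) and (2.2),

$$KL(\bar\rho\|\pi)\ge f(\beta)-\beta\,\mathbb ED_Q\ge f(\beta)-\beta\mathcal B.$$

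Combining the two displays gives $b\mathcal B\le\Delta+nK_Q+\Phi_\beta+\beta\mathcal B$.

*Proof of (2.4).* For any deterministic $\rho$, (DV) gives

$$\mathbb E[-\log Z]\le\alpha n\int\overline{KL}\,d\rho+KL(\rho\|\pi).$$

If $f_K$ is finite, the right-hand side equals $f_K(\alpha n)+KL(\rho\|\pi^K_{\alpha n})$. Taking $\rho=\pi^K_{\alpha n}$ proves the first bound.

For the second, we may assume that the integral is finite. Then $m(s)\to0$, so Lemma 1 shows that $G=-\log Z-1$ is finite and at most $f(\infty)$ almost surely. The substitution $x=f(s)$ gives

$$\mathbb E(G-f(\beta))_+=\int_{f(\beta)}^{f(\infty)}P^\circ(G>x)\,dx\le\int_\beta^\infty\min\{1,4n\,m(s)\}\,m(s)\,ds. \qquad\square$$

### 5.3 Localized Bounds and Proofs of Theorems 2 and 3

*Proof of Theorem 2.* In each case we bound $\Phi$ and apply (2.2) and (2.3).

(i) Put $s_1=4nd\ge\beta$ and $G=-\log Z-1-f(s_1)$. For $x\ge0$, Assumption R gives $f(s_1e^{x/d})\le f(s_1)+x$. Lemma 1 at $s=s_1e^{x/d}$ therefore gives $Q(G>x)\le e^{-x/d}$.

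It follows that $\mathbb E_Qe^{G_+/(2d)}\le2$, and (DV) yields $\mathbb EG\le2d(nK_Q+\log2)$. Since $f(s_1)-f(\beta)\le d\log(4nd/\beta)$,

$$\Phi_\beta\le1+2dnK_Q+d\log(16nd/\beta).$$

(ii) Put $s_1=(4nd)^{1/\kappa}$ and $\beta=b/2$. The integral in (2.4) is at most

$$\int_0^{s_1}d\,s^{-\kappa}\,ds+\int_{s_1}^\infty4nd^2s^{-2\kappa}\,ds=d\,s_1^{1-\kappa}\Bigl(\frac1{1-\kappa}+\frac1{2\kappa-1}\Bigr).$$

(iii) Use Theorem 1 with $Q=P^\circ$ at the localization $c\beta$. Assumption 1 gives $f(c\beta)\ge f_K(\beta)$, so

$$\Phi_{c\beta}\le f_K(\alpha n)-f_K(\beta)=\int_\beta^{\alpha n}m_K(s)\,ds.$$

Now apply Assumption 2 and $\overline{KL}\le c\,\overline{\mathcal D}_\alpha$.

The variational statement in Remark 1 follows in the same way. By optimality of $\hat\rho$, every $\rho\in\mathcal F$ satisfies $\Delta+\mathbb E[-\log Z]\le f_K(\alpha n)+KL(\rho\|\pi^K_{\alpha n})$. $\square$

*Proof of Theorem 3.* By (2.1), the variable $V=e^{f(b/2)}\int U_\theta e^{b\overline{\mathcal D}_\alpha(\theta)/2}\pi(d\theta)$ has mean 1, with the convention $0\cdot\infty=0$. Jensen's and Markov's inequalities give, with probability at least $1-\delta$,

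$$\frac b2\int\overline{\mathcal D}_\alpha\,d\pi_{n,\alpha}\le\log\frac1\delta-\log Z-f(b/2). \tag{5.1}$$

For the first claim, combine (5.1) with Lemma 1 at $s=4nd/\delta$, and use $f(s)-f(b/2)\le d\log(2s/b)$.

For the second, take $s=\alpha n/\delta$ and $Y=\int U_\theta\,\pi_s^K(d\theta)$. Since $\mathbb EY\le1$, Jensen's inequality gives

$$\mathbb E[Y-1-\log Y]\le\alpha n\,m_K(s)\le d\delta.$$

The variable in brackets is nonnegative, and it exceeds $d$ when $Y<e^{-d-1}$. As $Z\ge e^{-f_K(s)}Y$, we have $-\log Z\le f_K(s)+d+1$ with probability at least $1-\delta$. Moreover,

$$f_K(s)-f(b/2)\le f_K(s)-f_K\bigl(b/(2c)\bigr)\le d\log(2\lambda/\delta).$$

Insert these two bounds in (5.1) and use Assumption 1. $\square$

### 5.4 Lower Bounds and Proofs of Theorems 4 and 5

**The model.** One observation consists of $N+1$ independent Poisson processes on $[0,\infty)$, indexed by $j=0,\dots,N$. Under $P_0$, all have unit intensity. We take $Q=P_0^{\otimes n}$.

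The parameter $\theta=(j,t)$, with $t\ge0$, lowers the intensity of process $j$ to $a_j\in[0,1)$ on $[0,v_jt]$. Here $v_j>0$, and $(a_j,v_j)=(a_1,v_1)$ for all $j\ge1$. The model contains $P_0$, at $t=0$, and is dominated by it.

Let $M_j(x)$ count the points of process $j$ in $[0,x]$, pooled over the sample. Define

$$g_a(x)=1-x+xa-a^x,\qquad k_a=a-1-\log a.$$

With the convention $0^0=1$, we have for $0<\eta\le1$

$$U_{j,t}=\bigl(a_j^{M_j(v_jt)}e^{n(1-a_j)v_jt}\bigr)^\alpha,\qquad \mathbb E_QU_{j,t}^\eta=e^{-nv_jt\,g_{a_j}(\alpha\eta)}.$$

The two divergences are

$$D_Q(j,t)=\frac{v_jt\,g_{a_j}(\alpha)}{1-\alpha},\qquad KL(P_0\|P_{j,t})=v_jt\,k_{a_j}.$$

The second divided by the first is $c(a_j)$, where $c(a)=(1-\alpha)k_a/g_a(\alpha)$. This function is continuous, tends to $1/\alpha$ as $a\to1$, and tends to $c(0)=\infty$ as $a\to0$. It therefore takes every value in $(1/\alpha,\infty]$.

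We need two estimates:

$$g_a(\alpha)\le1-\alpha,\qquad g_a(x)\ge\tfrac16\min\{xk_a,1\}\quad(0<x\le\tfrac12). \tag{5.2}$$

The first follows from $\alpha a\le a^\alpha$. The second is clear for $a=0$. For $a=e^{-h}$, we have $h\le k_a+1$ and $\partial_hk_a=1-e^{-h}$, so

$$\partial_hg_a(x)=xe^{-xh}\bigl(1-e^{-(1-x)h}\bigr)\ge x(1-x)e^{-x}e^{-xk_a}\,\partial_hk_a.$$

Integrating from $h=0$ gives $g_a(x)\ge(1-x)e^{-x}(1-e^{-xk_a})$. This proves (5.2), because $\frac12e^{-1/2}(1-e^{-1})>\frac16$.

Now let $d\ge1$ and $\eta=1/(2d)$, and put

$$\nu=nv_1g_{a_1}(\alpha),\qquad \mu_0=\frac{nv_0\,g_{a_0}(\alpha\eta)}{\eta}\ge\frac{nv_0}{6}\min\{\alpha k_{a_0},d\}. \tag{5.3}$$

Under $Q$, the process $t\mapsto(U_{0,t}e^{\mu_0t})^\eta$ is a nonnegative right-continuous martingale starting at 1. Ville's maximal inequality gives, for $y>0$,

$$Q\bigl(U_{0,t}\le e^{yd-\mu_0t}\text{ for all }t\ge0\bigr)\ge1-e^{-y/2}. \tag{5.4}$$

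**The priors.** Draw a pair $(t,\xi)\in[0,\infty)\times\{0,1\}$ from a law that does not depend on $N$. Set $j=0$ if $\xi=0$, and draw $j$ uniformly from $\{1,\dots,N\}$ otherwise.

Split $Z=Z_0+Z_1$ according to $\xi$. The term $Z_0$ does not depend on $N$, while $Z_1$ is an average of $N$ i.i.d. variables. As $N\to\infty$,

$$Z_1\to\bar Z_1:=\mathbb E_\pi[\xi e^{-\nu t}]\quad\text{almost surely}.$$

If $t\ge r$ whenever $\xi=1$, Fatou's lemma shows that the posterior draw satisfies

$$\liminf_{N\to\infty}\mathbb E[t]\ge r\,\mathbb E\frac{\bar Z_1}{Z_0+\bar Z_1}. \tag{5.5}$$

This remains true if the truth differs from $P_0$ in process 0 only. So does the next lemma.

**Lemma 2.** *Let $d\ge1$ and $\mu,y,z>0$. Suppose that, with probability at least $w$, we have $U_{0,t}\le e^{yd-\mu t}$ for all $t$. Suppose also that $u:=\log(\mu/\nu)-y-z-1>0$. Then there is a law of $(t,\xi)$ such that*

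$$\frac{\mathbb E_\pi[te^{-st}]}{\mathbb E_\pi[e^{-st}]}\le\frac ds\quad\text{for all }s>0,\qquad\liminf_{N\to\infty}\mathbb E[t]\ge w(1-e^{-z})\frac{ud}{\nu}.$$

*Proof.* Give $t$ the density $A\cdot d\cdot t^{d-1}$ on $[0,(u+1)d/\nu]$, where $A$ normalizes, and let $\xi=\mathbf 1\{t\ge ud/\nu\}$. Tilting by $e^{-st}$ gives a Gamma law of mean $d/s$, conditioned to lie below a threshold. This proves the first claim.

Since $d\ge1$, we have $\Gamma(d+1)\le d^d$ and $(u+1)^d-u^d\ge1$. Hence, on the event in the statement,

$$Z_0\le A\Bigl(\frac{e^yd}{\mu}\Bigr)^d,\qquad\bar Z_1\ge A\Bigl(\frac d\nu\Bigr)^de^{-(u+1)d}.$$

Thus $Z_0/\bar Z_1\le e^{-zd}\le e^{-z}$ on that event. Apply (5.5) with $r=ud/\nu$. $\square$

We also use priors with $\xi\equiv1$ and $a_1>0$. The law of large numbers then applies to both the numerator and the denominator of the posterior mean of $t$. By Fatou's lemma,

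$$\liminf_{N\to\infty}\mathbb E[t]\ge\frac{\mathbb E_\pi[te^{-\nu t}]}{\mathbb E_\pi[e^{-\nu t}]}. \tag{5.6}$$

*Proof of Theorem 4.* Note that $\Lambda\ge1$ in both cases.

*Upper bounds.* In (i), take $\beta=b/(2\Lambda)$. If $d\le\alpha c$, use (3.1). Otherwise, use Theorem 1 with

$$\Phi_\beta\le f_K(\alpha n)-f(\beta)\le f(\alpha nc)-f(\beta)\le d\log(\alpha nc/\beta).$$

In (ii), use (3.4) with $\beta=b/(2c\Lambda)$. In all three situations,

$$W\le\frac{\Lambda+\log(32\Lambda)}{1-1/(2\Lambda)}\le\bigl(\Lambda+\log(32\Lambda)\bigr)\Bigl(1+\frac1\Lambda\Bigr)\le\Lambda+\log(2\Lambda)+8.$$

*Lower bounds.* The truth is $P_0$.

For (i), choose $a_0=a_1=a$ with $c(a)=c$, and $v_0=v_1=(1-\alpha)/g_a(\alpha)$. Then $\overline{\mathcal D}_\alpha(j,t)=t$ and $\nu=b$. Since $v_0\ge1$ and $v_0k_a=c$, (5.3) gives $\mu_0\ge n\min\{\alpha c,d\}/6$.

For (ii), choose $c(a_1)=c$, and take $a_0$ close enough to 1 that $c(a_0)\le c$ and $k_{a_0}\le1$. Set $v_j=1/k_{a_j}$. Then $\overline{KL}(j,t)=t$, $\nu=b/c$ and $\mu_0\ge n\alpha/6$.

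In both cases Assumption 1 holds, the risk is $\mathbb E[t]$, and $\log(\mu_0/\nu)\ge\Lambda-3$. Put $u_0=\Lambda-3\log(2\Lambda)-4$. If $u_0>0$, apply (5.4) and Lemma 2 with $\mu=\mu_0$, $z=\log(2\Lambda)$ and $y=2z$. The resulting priors satisfy the relevant dimension assumption, and $u\ge u_0$. Hence

$$W\ge\Bigl(1-\frac1{2\Lambda}\Bigr)^2u_0\ge u_0-1.$$

If $u_0\le0$, the bound $W\ge u_0-1$ is trivial.

It remains to show $W\ge1$. By monotonicity in $c$, we may assume $c<\infty$. Take $\xi\equiv1$, and let $t$ be Gamma with shape $d$ and rate $\epsilon$. Its tilted mean is $d/(s+\epsilon)\le d/s$. By (5.6), $W\ge\nu/(\nu+\epsilon)$, and we let $\epsilon\to0$. $\square$

*Proof of Theorem 5.*

(i) Sufficiency is (3.2), after enlarging $d$ to at least 1. For necessity, take $\xi\equiv1$ and $a_1=1/2$, choose $v_1$ so that $\overline{\mathcal D}_\alpha=t$, and give $t$ the prescribed law. By (5.6), the worst-case risk is at least $m(n(1-\alpha))$.

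If this is $O(1/n)$, then $s\,m(s)$ is bounded on $[1-\alpha,\infty)$, because $m$ is nonincreasing. For smaller $s$, concavity gives $s\,m(s)\le f(s)\le f(1-\alpha)$.

(ii) The upper bound is (3.3). For the lower bound, take $a_j=0$ and $v_j=1$, so that $\overline{\mathcal D}_\alpha=t$ and $\nu=b$. Put

$$s_n=(dn/2)^{1/\kappa},\qquad L=\frac{s_n}{n}=\frac d2s_n^{1-\kappa},\qquad r=\min\Bigl\{\frac{L}{4b},\ (d/2)^{1/(1-\kappa)}\Bigr\}.$$

Let $t=T+r\xi$. Here $\xi$ is a fair coin, and $T$ is an independent positive stable variable with Laplace transform $\exp\bigl(-\frac{d}{2(1-\kappa)}s^{1-\kappa}\bigr)$. Assumption R holds, since $1+e^x\ge x^\kappa$ gives

$$m(s)=\frac d2s^{-\kappa}+\frac{r}{1+e^{sr}}\le\Bigl(\frac d2+r^{1-\kappa}\Bigr)s^{-\kappa}\le d\,s^{-\kappa}.$$

With probability $1-e^{-1/2}>1/3$, we have $M_0(1/(2n))\ge1$. On this event, $U_{0,t}\le e^{1/2}\mathbf 1\{t\le1/(2n)\}$. Chernoff's bound for $T$ at $s_n$ then gives $Z_0\le\frac12e^{(1-L)/2}$. On the other hand, since $b^{1-\kappa}=o(L)$,

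$$\bar Z_1=\tfrac12\exp\Bigl(-br-\frac{d\,b^{1-\kappa}}{2(1-\kappa)}\Bigr)\ge\tfrac12e^{-L/4-o(L)}.$$

As $L\to\infty$, (5.5) shows that the worst-case risk is at least $r/3$ for large $n$. Finally, $r$ is of order $\min\{n^{1/\kappa-2},1\}$.

(iii) We may assume $nK>4$. Take again $a_j=0$ and $v_j=1$. Let the truth raise the intensity of process 0 to $e^{nK}$ on $[0,\epsilon]$, where $\epsilon=e^{-nK}/n$. Then

$$K_Q=\epsilon\,(nKe^{nK}-e^{nK}+1)\le K.$$

With probability $1-e^{-1}$, we have $M_0(\epsilon)\ge1$. On this event,

$$U_{0,t}\le e\,\mathbf 1\{t\le\epsilon\}\le e^{2d-dt/\epsilon}.$$

Apply Lemma 2 with $\mu=d/\epsilon$, $y=2$ and $z=1$. Here $\nu=b$ and $u\ge nK-4$. The claim follows from $(1-e^{-1})^2>1/3$.

(iv) Taking $\beta=1$ in (3.4) bounds the upper limit by $\lambda K^\star$.

For the lower limit, use the parametrization $\overline{KL}=t$ from the proof of Theorem 4(ii), with truth $P_0$. Fix $r\in(K^\star,\lambda K^\star)$. Restrict the model to the points $(0,K^\star)$ and $(j,r)$, $j\ge1$, and let $\xi$ be a fair coin. Assumption 2 holds with $\kappa=d=1$, because $x/(1+e^x)\le1$.

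As $n\to\infty$, we have $n^{-1}\log Z_0\to-\alpha K^\star$ in probability, whereas $n^{-1}\log\bar Z_1\to-\alpha r/\lambda>-\alpha K^\star$. By (5.5), the lower limit of the worst-case risk is at least $r$. Let $r\uparrow\lambda K^\star$. $\square$

### 5.5 Other Proofs

We recall two standard facts on a log-concave density $\varphi$ on $\mathbb R^p$; see Bobkov and Madiman (2011). If $\varphi(x_0)>0$ and $0<\tau<1$, then

$$\varphi(x_0)^{1-\tau}\int\varphi^\tau\le\tau^{-p},\qquad\int\varphi\log\frac{\varphi(x_0)}{\varphi}\le p. \tag{5.7}$$

The first follows by integrating $\varphi(\tau x+(1-\tau)x_0)\ge\varphi(x)^\tau\varphi(x_0)^{1-\tau}$ over $x$. The second follows from the first by applying Jensen's inequality and letting $\tau\uparrow1$.

*Proof of Corollary 1.* By Prékopa's theorem, marginals of log-concave functions are log-concave. Applied to $p_{i,\theta}(x)^\alpha p_{i,\theta_0}(x)^{1-\alpha}$, this shows that $D_Q$ is convex. It vanishes at $\theta_0$ and is finite on a neighborhood of $\theta_0$, which has positive prior mass.

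Thus $\pi_s$ is a log-concave density, and (5.7) at $x_0=\theta_0$ gives

$$s\,m(s)\le p+\int\log\frac{\pi(\theta)}{\pi(\theta_0)}\,\pi_s(d\theta)\le d.$$

This proves Assumption R and the first case.

For the variational approximation, let $\varphi$ be the density of $\pi_{n,\alpha}$, which is log-concave. By (5.7) and Markov's inequality, the convex set $C=\{\varphi\ge e^{-2p}\sup\varphi\}$ has posterior mass at least $1/2$. Its volume is therefore at least $1/(2\sup\varphi)$.

By John's theorem, the closure of $C$ contains an ellipsoid of volume at least $p^{-p}\operatorname{vol}(C)$. The uniform law $\rho$ on this ellipsoid satisfies

$$KL(\rho\|\pi_{n,\alpha})\le p\log p+\log2+2p.$$

The variational minimizer does at least as well.

Finally, let $\varphi$ be the density of the ordinary posterior. The density proportional to $\varphi^\alpha$ is the fractional posterior for the prior proportional to $\pi^\alpha$. By the first step, this prior satisfies Assumption R with the same $d$. By the first inequality of (5.7), the ratio of $\varphi$ to $\varphi^\alpha/\int\varphi^\alpha$ is at most $\alpha^{-p}$. Hence (3.2), applied with this prior, holds with $\Delta\le p\log(1/\alpha)$. $\square$

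## 6 Discussion

### 6.1 The Comparison Assumption

Our results measure what Assumption 1 contributes. In parametric problems it is not needed for the rate $1/n$ in Rényi risk, and it saves at most a factor of order $\log(ed)$ in the worst case. In nonparametric problems it matters more. Without it, the guaranteed exponent drops from $\kappa$ to $2-1/\kappa$, and uniform convergence fails for $\kappa\le1/2$.

### 6.2 The Scope of the Lower Bounds

The lower bounds are worst-case statements at a given sample size, and the model and prior may depend on $n$. They concern the fractional posterior only, so they do not restrict the robust procedures of Section 1.2. We do not know whether the factor $\log d$ is needed in the particular models of Corollary 1.

## References

- Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48.
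- Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields* 188.
- Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.* 48.
- Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27.
- Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.
- Birgé, L. (2015). About the non-asymptotic behaviour of Bayes estimators. *J. Statist. Plann. Inference* 166.
- Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.
- Grünwald, P. and Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* 21.
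- Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.
- Khribch, E. M. and Alquier, P. (2024). Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.
- Khribch, E. M. and Alquier, P. (2026). Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.
- Kleijn, B. J. K. and Zhao, Y. Y. (2017). Criteria for posterior consistency and convergence at a rate. arXiv:1308.1263.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Le Cam, L. (1982). On the risk of Bayes estimates. In *Statistical Decision Theory and Related Topics III*.
- L'Huillier, A., Travis, L., Castillo, I. and Ray, K. (2023). Semiparametric inference using fractional posteriors. *J. Mach. Learn. Res.* 24.
- Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. Roy. Statist. Soc. B* 63.
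- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
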